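# A Square-Root Law for the Information Horizon of BAMDPs under Epistemic State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The information horizon $\mathcal I$ of a Bayes-Adaptive Markov Decision Process (BAMDP) is the worst-case time an exact Bayesian agent needs to identify which of $K$ models it faces. Compressing the agent's epistemic state can lengthen this time, even to infinity. In this work, we determine by how much, for BAMDPs that may start in any state. Preserving the information horizon exactly takes $3^{K/3}$ epistemic states in the worst case. If a logarithmic slowdown is allowed, however, roughly $\sqrt{\min(\mathcal I,K)}$ bits suffice. Below that threshold, the worst-case horizon attainable with $b$ bits is $\mathcal I K/b^2$, up to subpolynomial factors. In particular, when $\mathcal I\ll K$, it jumps from about $\mathcal I$ to about $K$ as the memory falls below $\sqrt{\mathcal I}$ bits. Our upper bounds are deterministic and never err. Our lower bound covers randomized agents that are usually wrong, and it also yields a tight bound on lost reward.

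## 1 Introduction

The BAMDP (Duff, 2002) casts exploration as planning over hyperstates, which pair the physical state with a posterior over environments. For priors supported on $K$ known models, Arumugam and Singh (2022) measure difficulty by the *information horizon* $\mathcal I$, the worst-case time for the posterior to collapse onto one model. They also propose *epistemic state abstraction*, which replaces the posterior by one of finitely many representatives. How the two interact is left unresolved: their Appendix C exhibits one abstraction that shortens the information horizon and another that makes it infinite. In this work, we ask how small the epistemic state can be before the information horizon deteriorates, and how quickly it deteriorates afterwards.

There is a natural guess. One bit per model records which models have been refuted, and so preserves $\mathcal I$. An agent with only $b$ bits can examine about $b$ models at a time, which suggests a horizon of $\mathcal I K/b$.

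First, we show that this guess is far too pessimistic. The information horizon is a promise about *all* trajectories, so the survival of one model certifies the refutation of many others. Storing such certificates makes $b$ bits as useful as $b^2$ bits are to the naive agent. Once $b$ exceeds roughly $\sqrt{\mathcal I}$, the number of models matters only logarithmically.

We then prove that nothing substantially better is possible. Up to factors of $K^{o(1)}$, the worst-case information horizon of the best $b$-bit abstraction is

$$
\mathcal I\quad\text{if } b\gg\sqrt{\min(\mathcal I,K)},\qquad\qquad \frac{\mathcal I K}{b^2}\quad\text{if } b\ll\sqrt{\min(\mathcal I,K)}.
$$

Proposition 5 gives the precise statement. Taken together, our results give the information horizon a second meaning: its square root is the memory needed to learn at nearly the Bayesian rate, whenever that is smaller than $\sqrt K$.

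## 2 Problem Formulation

In this section, we define the information horizon of a BAMDP and of an agent with a compressed epistemic state. We write $[n]=\{1,\dots,n\}$.

### 2.1 Bayes-Adaptive Markov Decision Processes

An agent faces a finite MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T_\theta,\beta,H\rangle$ with known rewards in $[0,1]$, initial distribution $\beta$, horizon $H$, and an unknown transition function $\mathcal T_\theta$.

**Assumption 1.** The parameter $\theta$ is drawn from a prior with full support on a known set $\Theta$ of $K\ge2$ models.

A *path* of length $t$ is a sequence $s_0,a_0,s_1,\dots,s_t$. It is *consistent* with $\theta$ if each of its transitions has positive probability under $\mathcal T_\theta$. A posterior has zero entropy exactly when a single model is consistent with the path so far.

**Assumption 2.** The distribution $\beta$ has full support, and the information horizon is finite.

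Every path is followed with positive probability by an open-loop policy in any model consistent with it. Under Assumption 2, the information horizon is therefore

$$
\mathcal I=\min\{t:\text{no path of length }t\text{ is consistent with two distinct models}\}.
$$

We count transitions rather than timesteps, so our $\mathcal I$ is one less than that of Arumugam and Singh (2022). We take $H$ to exceed all identification times under discussion. Note that $\mathcal I\le|\mathcal S|$, since a cycle consistent with two models could be repeated forever. Throughout, $L=\log_2(K|\mathcal S||\mathcal A|)$.

### 2.2 Epistemic State Abstraction

A *$b$-bit abstraction* $\phi$ maintains an epistemic state $M_h$ that takes at most $2^b$ values. Starting from a fixed value, it updates by a possibly randomized rule

$$
M_{h+1}\sim\phi_h(\cdot\mid M_h,s_h,a_h,s_{h+1}),
$$

and it reports a guess $\hat\theta_h(M_h,s_h)\in\Theta$. A *$b$-bit agent* also chooses its actions from $(h,M_h,s_h)$. All these rules may depend arbitrarily on the BAMDP, and only the memory carried between timesteps is counted.

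This class includes the abstractions of Arumugam and Singh (2022), for any cover with at most $2^b$ elements and any weighting function. Conditioning their abstract transition function on the observed next state gives an update rule of the form above.

An abstraction could declare certainty early by being wrong, so we require correctness. The *abstract information horizon* $\mathcal I_\phi$ is the least $t$ such that, for every $\theta$ and every path of length $t$ consistent with $\theta$, the guess equals $\theta$ with probability one. Let $\mathcal I_b$ be the minimum of $\mathcal I_\phi$ over $b$-bit abstractions. Clearly $\mathcal I_b\ge\mathcal I$.

## 3 Related Work

Covering the belief simplex is a standard route to approximate planning (Hsu et al., 2007; Lee et al., 2018; Arumugam and Singh, 2022). A fine cover of the whole simplex takes a number of bits at least linear in $K$. Kutay et al. (2026) give general lower bounds for finite-memory control of partially observable MDPs through Fano's inequality. Our concern is the time to identify the model, where the relevant memory is far larger than the $\log_2K$ bits needed to name the answer.

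The closest results on MDPs are those of van der Vegt et al. (2023), who show that almost-sure reachability with $K$ environments can require $2^{K/2}$ memory states. The hard instance in Proposition 1 is their construction with pairs replaced by triples. The matching upper bound follows the use of the Moon–Moser theorem by Jirásková and Pighizzini (2011) for self-verifying automata. In fault diagnosis, Jiang et al. (2001) analyze distinguishability through pairs of runs, as we do. Haar et al. (2017) show that minimizing the delay of a diagnoser can cost much more memory than tolerating twice that delay. These works do not give a trade-off for memory sublinear in $K$.

For prediction with expert advice, Woodruff et al. (2023) show that examining experts in pools is essentially optimal among deterministic algorithms. That procedure is the analogue of the $\mathcal IK/b$ baseline, which we beat by using the promise in Assumption 2. Our Proposition 2 adapts the clique-versus-independent-set protocol of Yannakakis (1991), with windows of time in place of players.

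Our lower bound is a memory–sample trade-off in the tradition of Raz (2016), Garg et al. (2018), and Dagan and Shamir (2018). Those arguments use samples drawn afresh at every step. To guarantee a finite information horizon, our instance must instead present its tests in a fixed order that the agent knows and can prepare for. Handling this is the main technical contribution.

## 4 Preserving the Information Horizon

In this section, we give three abstractions that use progressively less memory. Pseudocode appears in Appendix A and proofs in Appendix B.

### 4.1 Separation Graphs

Define the *separation graph* $\Gamma(t,s)$ on $\Theta$ by joining two distinct models when no path of length $t$ ending at $s$ is consistent with both. The graph $\Gamma(0,s)$ is empty, and $\Gamma(\mathcal I,s)$ is complete. These graphs, and hence $\mathcal I$, can be computed in polynomial time by dynamic programming over pairs of models.

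Divide time into *passes* of $\mathcal I$ transitions. Within a pass, label the states $s_0,\dots,s_{\mathcal I}$ and write $\Gamma_t=\Gamma(t,s_t)$. The agent knows $\Gamma_t$ without remembering anything. All of our abstractions rest on the following observation.

**Lemma 1.** *If $t\le t'$, no edge of $\Gamma_{t'}\setminus\Gamma_t$ joins two models that are both consistent with the observed path from $t$ to $t'$.*

In particular, the models consistent with the pass so far form an independent set of $\Gamma_t$. This settles the case in which no slowdown is allowed.

**Proposition 1.** *There is an abstraction with at most $3^{K/3}$ epistemic states and $\mathcal I_\phi=\mathcal I$. For every $K\ge6$ divisible by three, there is a BAMDP with $\mathcal I=K/3+2$ in which no abstraction with fewer states achieves this.*

### 4.2 Abstraction by Windows

Lemma 1 also says that if a model $v$ survives a stretch of time, every neighbor it gains during that stretch is refuted. Naming $v$ and the two endpoints of the stretch takes only $O(L)$ bits, however many models this eliminates.

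Algorithm 1 splits each pass into about $\sqrt{\mathcal I}$ windows of length about $\sqrt{\mathcal I}$. It buffers the current window and keeps one well-chosen survivor from each earlier window. Every pass then halves the number of rival candidates.

**Proposition 2.** *There is a deterministic abstraction with $O(\sqrt{\mathcal I}\,L^2)$ bits and $\mathcal I_\phi\le\mathcal I\lceil\log_2K\rceil$.*

### 4.3 Abstraction by Watch Lists

When windows are too long to buffer, the agent cannot tell which models survived them. Algorithm 2 instead watches a few models at a time. Within a group of $m$ candidates, each model joins the watch list when its degree in $\Gamma_t$ reaches a preassigned threshold. A watched model is either refuted before gaining $\sqrt m$ further neighbors, or it certifies the refutation of $\sqrt m$ others. The list and the certificates therefore both have about $\sqrt m$ entries.

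**Proposition 3.** *There is an absolute constant $C$ such that, for every $b\ge CL^2$, a deterministic $b$-bit abstraction achieves*

$$
\mathcal I_\phi\le C\,\mathcal I L\left(1+\frac{KL^4}{b^2}\right).
$$

## 5 The Limits of Epistemic State Abstraction

We now show that these bounds cannot be improved polynomially, even by agents that randomize and err.

### 5.1 A Hard BAMDP

Fix a matrix with entries $\chi_t(\theta)\in\{-1,0,1\}$, for $t\in[T]$ and $\theta\in\Theta$, and an integer $g\ge2$. The action set is $\Theta$. The BAMDP cycles through *test states* $z_1,\dots,z_T$. Under model $\theta$, its dynamics are as follows.

- At $z_t$, action $\theta$ leads to a *goal state* $w_\theta$.
- At $z_t$, any other action leads to an outcome state $(t,x)$, where $x\in\{-1,1\}$ has probability $(1+\chi_t(\theta)x)/2$.
- From $(t,x)$, the agent passes through $g-2$ idle states and reaches $z_{t+1}$, with indices taken cyclically. These transitions do not depend on $x$, $\theta$, or the action.
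- Every goal state leads to $w_\theta$.

The reward is $1$ in goal states and $0$ elsewhere. The prior is uniform, and $\beta$ has full support with mass $9/10$ on $z_1$.

We draw the entries of $\chi$ independently, equal to $1$ and to $-1$ with probability $1/(2k)$ each. A test then separates a given pair of models with probability $1/(2k^2)$, so the information horizon is about $k^2$ tests. On the other hand, an agent with far fewer than $k$ bits effectively eliminates only a constant number of models per test.

**Proposition 4.** *For every $\eta\in(0,1]$ there is $c\in(0,1)$ such that the following holds for all sufficiently large $K$. Let $b\ge\log_2K$, $g\ge2$, $T=\lfloor cK\rfloor$, and $\ell=\lceil8K^{2\eta}b^2\ln K\rceil$, and suppose $\ell\le T$. Then, for some $\chi$, the BAMDP above satisfies:*

1. *$|\mathcal S|\le(g+2)K$ and $g\le\mathcal I\le g\ell$.*
2. *With probability at least $4/5$, any $b$-bit agent earns no reward in the first $gT$ timesteps.*
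3. *The guess of any $b$-bit agent after any fixed number $t\le g(T-1)$ of transitions is correct with probability at most $1/5$. In particular, $\mathcal I_b>g(T-1)$.*

The proof replaces each model's likelihood ratio by a bounded surrogate that induces nearly the same distribution over epistemic states. Although the agent may be tailored to $\chi$, its influence on the surrogate over an interval $J$ is described by only $O(|J|\log K)$ bits. A union bound over these descriptions limits the total error, summed over all models, to $O(|J|)$.

### 5.2 The Square-Root Law

To relate identification to reward, let $D$ be the largest span of an optimal value function of an individual model:

$$
D=\max_{\theta,h,s,s'}\big(V^\star_{\theta,h}(s)-V^\star_{\theta,h}(s')\big).
$$

Small $D$ means that early mistakes are recoverable. Combining Propositions 2, 3, and 4 gives our main result.

**Proposition 5.** *Fix $\alpha,\gamma>0$ and let $b=\lceil K^\gamma\rceil$. Among BAMDPs satisfying Assumptions 1 and 2 with $\mathcal I\le K^\alpha$ and $|\mathcal S|,|\mathcal A|\le K^{\alpha+2}$, as $K\to\infty$,*

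$$
\max\ \mathcal I_b=\begin{cases}K^{\alpha+o(1)}&\text{if }2\gamma>\min(\alpha,1),\\[2pt] K^{\alpha+1-2\gamma+o(1)}&\text{if }2\gamma<\min(\alpha,1).\end{cases}
$$

*Suppose further that $D\le K^\alpha$ and $H\ge K^{\alpha+1}$. The worst-case gap between the Bayes-optimal value and the value of the best $b$-bit agent is then at most $K^{\alpha+o(1)}$ in the first case, and equals $K^{\alpha+1-2\gamma+o(1)}$ in the second.*

For $\alpha<1$, the exponent is discontinuous: it jumps from $\alpha$ to $1$ as $\gamma$ falls through $\alpha/2$.

## 6 Discussion & Conclusion

In this work, we characterized the price of compressing the epistemic state in terms of the information horizon. Exact preservation can cost a number of bits linear in $K$. A logarithmic slowdown reduces this to about $\sqrt{\min(\mathcal I,K)}$ bits, and below that point the slowdown is $K/b^2$.

Our characterization holds up to factors of $K^{o(1)}$, and we do not know whether these can be made polylogarithmic. The upper bounds use Assumption 2, which ensures that discarded information will be offered again. They also use recursively updated summaries rather than a fixed partition of the simplex, whereas the lower bound applies to both. Finally, identifying the model controls lost reward only when mistakes are recoverable, which is why Proposition 5 restricts $D$.

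## A Algorithms

Both algorithms maintain a candidate set $U$. It is never stored explicitly, but is recomputed from the stored records.

**Algorithm 1: Abstraction by Windows (one pass).** Split the pass into at most $\lceil\sqrt{\mathcal I}\rceil$ windows, each of length at most $\lceil\sqrt{\mathcal I}\rceil$. For window $j$, running from $t$ to $t'$:

1. Buffer its transitions, and let $E_j=\Gamma_{t'}\setminus\Gamma_t$.
2. Among the members of $U$ consistent with the window, choose $v$ with the most $E_j$-neighbors in $U$. Call this number $d_j$.
3. Simultaneously delete from $U$ the $E_j$-neighbors of $v$ and every model with more than $d_j$ $E_j$-neighbors in $U$.
4. Record $(s_t,s_{t'},v)$ and clear the buffer.

For the second algorithm, a *certificate* $(v,t,s,t',s')$ names the set of models adjacent to $v$ in $\Gamma(t',s')$ but not in $\Gamma(t,s)$. Let $d_t(u)$ be the number of $\Gamma_t$-neighbors of $u$ in the current set $U$.

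**Algorithm 2: Abstraction by Watch Lists (one pass).** The inputs are an even integer $m\ge|U|$ and thresholds $\tau_u\in[m/2]$. Start with an empty watch list $\mathcal W$. On the transition from $t$ to $t+1$:

1. Add to $\mathcal W$ every $u\in U\setminus\mathcal W$ with $d_t(u)<\tau_u$, stamped with $(t_u,s_{t_u})=(t,s_t)$.
2. Remove from $\mathcal W$ every model inconsistent with the transition.
3. While some $v\in\mathcal W$ has $d_{t+1}(v)\ge\tau_v+\sqrt m$, record the certificate $(v,t_v,s_{t_v},t+1,s_{t+1})$ and delete the set it names from $U$ and $\mathcal W$.
4. Remove from $\mathcal W$ every $v$ with $d_{t+1}(v)<\tau_v$.

These four steps form a single update, so only the list remaining after step 4 is stored.

## B Proofs

### B.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* If $u$ and $v$ are not adjacent in $\Gamma_t$, some path of length $t$ ending at $s_t$ is consistent with both. Appending the observed path from $t$ to $t'$ shows that they are not adjacent in $\Gamma_{t'}$. ∎

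*Proof of Proposition 1.* The abstraction maintains a maximal independent set of $\Gamma_t$ containing the true model, starting from $\Theta$. After a transition, it discards the inconsistent members. By Lemma 1, the remainder is independent in $\Gamma_{t+1}$, and the abstraction extends it to a maximal independent set. At time $\mathcal I$, the graph is complete and the set is a singleton.

A graph on $K$ vertices has at most $3^{K/3}$ maximal independent sets (Moon and Moser, 1965). Since the graph is known from $(t,s_t)$, it suffices to store an index.

For the lower bound, let $K=3n$ and $\Theta=[n]\times[3]$. There is one action, and the state cycles through layers $0,1,\dots,n+1$. Under model $(i,y)$:

- Layer $j\in[n]$ has three states. State $y$ is entered if $j=i$, and a uniformly random one is entered otherwise.
- Layer $n+1$ has a single state.
- Layer $0$ has $n$ states, and state $i$ is entered.

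Any $n+2$ consecutive transitions reveal $i$ and $y$. The first $n+1$ transitions from layer $0$ do not reveal $i$. Thus $\mathcal I=n+2$.

Fix a starting state in layer $0$. With fewer than $3^n$ epistemic states, two distinct outcome strings $y,y'\in[3]^n$ can lead to the same epistemic state at layer $n+1$. Choose $i$ with $y_i\ne y_i'$. Extended to state $i$ of layer $0$, the two paths are consistent with $(i,y_i)$ and $(i,y'_i)$, respectively. They can produce the same guess, so $\mathcal I_\phi\ne\mathcal I$. ∎

### B.2 Proof of Proposition 2

Start with $U=\Theta$ and run Algorithm 1 for $\lceil\log_2K\rceil$ passes. Each model deleted in step 3 is inconsistent with the window, either by Lemma 1 or by the choice of $v$. The true model is therefore never deleted.

Let $U$ and $U'$ be the candidate sets at the start and end of a pass. Window $j$ deletes at least $d_j$ models, so $\sum_jd_j\le|U|-|U'|$. Every pair of models lies in some $E_j$, because $\Gamma_0$ is empty and $\Gamma_{\mathcal I}$ is complete. A member of $U'$ has at most $d_j$ $E_j$-neighbors in $U'$, so $|U'|-1\le\sum_jd_j$. Together these give

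$$
|U'|-1\le\frac{|U|-1}{2}.
$$

After $\lceil\log_2K\rceil$ passes, only the true model remains. The records determine every deletion. There are $O(\sqrt{\mathcal I}\log K)$ records and $O(\sqrt{\mathcal I})$ buffered transitions, each taking $O(L)$ bits. ∎

### B.3 Proof of Proposition 3

Let $n\ge2$ be a power of two, and let $V\subseteq\Theta$ have at most $n$ elements. We first reduce $V$ to at most one model, retaining the true model $\theta$ if $\theta\in V$. This will take at most $\log_2n+1$ passes and $O(\sqrt nL^2)$ bits.

**Choosing the thresholds.** Since $\mathcal I\le|\mathcal S|$, there are $2^{O(L)}$ certificates. Let $\mathcal U$ be the family of sets obtained from $V$ by deleting at most $4\sqrt n$ sets named by certificates. Then $|\mathcal U|\le2^{O(\sqrt nL)}$. Put $\Lambda=C_0\sqrt nL$ for a large absolute constant $C_0$.

For each power of two $m$ with $\Lambda<m\le n$, draw the thresholds $\tau_u$ independently and uniformly from $[m/2]$. Fix $(t,s)$ and $U\in\mathcal U$ with $|U|\le m$. Call $u\in U$ *active* if its degree into $U$ in $\Gamma(t,s)$ lies in $[\tau_u,\tau_u+\sqrt m)$.

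These events are independent across $u$, and the expected number of active models is at most $2\lceil\sqrt m\rceil\le4\sqrt n$. By the Chernoff bound, the number exceeds $\Lambda$ with probability at most $2^{-\Lambda}$. A union bound yields thresholds for which at most $\Lambda$ models are active, simultaneously for all such $(U,t,s)$. Fix these thresholds for each $V$ and $m$.

**One pass.** Algorithm 2 maintains three invariants after each update:

- (a) Every $v\in\mathcal W$ is consistent with the path since $t_v$, and has fewer than $\tau_v$ $\Gamma_{t_v}$-neighbors in $U$.
- (b) If $\theta\in V$, then $\theta\in U$, and either $\theta\in\mathcal W$ or $d_t(\theta)<\tau_\theta$.
- (c) Every member of $\mathcal W$ is active.

Invariant (a) follows from steps 1 and 2, because $U$ only shrinks. Invariant (c) follows from steps 3 and 4. For (b), the model $\theta$ is in $\mathcal W$ after step 1 and survives step 2. It survives step 3 by (a) and Lemma 1. Step 4 removes it only if $d_{t+1}(\theta)<\tau_\theta$.

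By (a), each certificate deletes more than $\sqrt m$ members of $U$. A pass therefore records at most $\sqrt m$ certificates. At the end of the pass, $d_{\mathcal I}(u)=|U|-1$ for every $u\in U$. Hence either $|U|\le m/2$, or $d_{\mathcal I}(u)\ge\tau_u$ for all $u\in U$. In the latter case, (b) shows that $\mathcal W$ contains $\theta$ if $V$ does.

**Reducing a group.** Start from $U=V$ and run passes with $m=n,n/2,\dots$. Stop when $m\le\Lambda$ or when the latter case occurs. The total number of certificates is at most $\sum_m\sqrt m\le4\sqrt n$. Thus $U\in\mathcal U$ throughout, and $|\mathcal W|\le\Lambda$ by (c).

On stopping, we hold a list of at most $\Lambda$ models that contains $\theta$ if $V$ does. One further pass, in which inconsistent models are crossed off, leaves at most one. Each certificate and list entry takes $O(L)$ bits, for $O(\sqrt nL^2)$ bits in total.

**Processing all models.** Split $\Theta$ into $\lceil K/(n-1)\rceil$ batches of size at most $n-1$. Reduce each batch together with the survivor of the previous reduction, allotting $\log_2n+1$ passes to each. Once the batch containing $\theta$ is reached, $\theta$ is the survivor of every reduction. Taking $n$ to be the largest power of two that is at most $2K$ and fits in $b$ bits proves the claim. ∎

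### B.4 A Lower Bound for Guessing

We isolate the core of Proposition 4. Under $\mathbb P_\theta$, let $x_1,\dots,x_T\in\{-1,1\}$ be independent with means $\chi_t(\theta)$. A deterministic *$b$-bit machine* has a fixed initial state $M_0$ and updates $M_t=\phi_t(M_{t-1},x_t)$, with at most $2^b$ states at each time. Before seeing $x_t$, it makes a guess $\hat\theta_t$ that is a function of $M_{t-1}$.

**Lemma 2.** *For every $\eta\in(0,1]$ there is $C$ such that the following holds for all sufficiently large $K$. Let $b\ge\log_2K$, $k=K^\eta b$, and $T\le K$, and draw $\chi$ as in Section 5.1. With probability at least $1-1/K$, every $b$-bit machine satisfies*

$$
\sum_{\theta}\mathbb P_\theta\big[\hat\theta_t=\theta\text{ for some }t\le T\big]\le CT.
$$

*Proof.* All constants depend only on $\eta$. Let $\mathbb Q$ be the law of independent fair signs $x_t$, and let $\mathbb E$ and $\|\cdot\|_1$ denote expectation and the $L^1$ norm under $\mathbb Q$. Expectation over $\chi$ is written $\mathbb E_\chi$.

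Set $d=\lceil8/\eta\rceil$ and $r=\lceil K^{\eta/8}\rceil$, so that $r^d\ge T$. The intervals of *level* $i\in\{0,\dots,d\}$ are the nonempty sets $(jr^i,(j+1)r^i]\cap[T]$ for integers $j\ge0$. Each interval of positive level splits into at most $r$ children of the level below. Equal intervals at different levels are regarded as distinct.

**Step 1: Coefficients.** For an interval $J=(u,v]$ of positive level and $t\in J$, define

$$
a^J_t=\mathbb E[x_t\mid M_u,x_{u+1},\dots,x_{t-1},M_v].
$$

For any function $X$ of $(M_u,x_{u+1},\dots,x_{t-1})$,

$$
\mathbb E[X(x_t-a_t^J)\mid M_u,M_v]=0.\tag{1}
$$

Condition on $M_u$, and let $q(m)$ be the conditional probability that $M_v=m$. Given also $M_v=m$, the successive signs have conditional probabilities $(1+a^J_tx_t)/2$. Hence $\prod_{t\in J}(1+a_t^Jx_t)=1/q(m)$ on this event.

Under the same conditioning, the mean of $(1+a_t^Jx_t)^{-1/2}$ given the earlier signs is

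$$
\tfrac12\Big(\sqrt{1+a_t^J}+\sqrt{1-a_t^J}\Big)\le e^{-(a_t^J)^2/8}.
$$

Multiplying over $t$ shows that the conditional mean of $\sqrt{q(m)}\,e^{\|a^J\|_2^2/8}$ is at most one. Therefore $\mathbb E\,e^{\|a^J\|_2^2/8}\le2^{b/2}$. Markov's inequality and $b\ge\log_2K$ give $\mathbb Q[\|a^J\|_2^2>20b]\le K^{-3}$.

Let $\bar a^J=0$ if $\|a^J\|_2^2>20b$. Otherwise, obtain $\bar a^J$ by rounding each coordinate of $a^J$ toward zero to a multiple of $K^{-3}$. Then

$$
\|a^J_t-\bar a^J_t\|_1\le2K^{-3}.\tag{2}
$$

The vector $\bar a^J$ is a function of $M_u$ and the signs in $J$. It belongs to the set of vectors in $[-1,1]^J$ with coordinates in $K^{-3}\mathbb Z$ and squared norm at most $20b$. This set has at most $K^{4|J|}$ elements and does not depend on the machine.

**Step 2: Bounded surrogates.** Fix a model and write $\chi_t=\chi_t(\theta)$. Define constants by $B_0=2$, $G_0=1$, and

$$
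A_i=3B_{i-1}^d,\qquad G_i=A_iG_{i-1},\qquad B_i=1+dG_i.
$$

Write $[y]_A=y\,\mathbf 1\{|y|\le A\}$. For each interval $J=(u,v]$ of level $i$, we construct $F^J_u=1,F^J_{u+1},\dots,F^J_v$, and we write $W_J=F^J_v$.

At level zero, set $W_{\{t\}}=1+\chi_tx_t$. At level $i\ge1$, let the children be $J_j=(u_{j-1},u_j]$ for $j\in[\nu]$, and set

$$
P_0=1,\qquad P_j=[P_{j-1}W_{J_j}]_{A_i},\qquad F_t^J=P_{j-1}F_t^{J_j}\quad(u_{j-1}\le t<u_j),
$$

$$
Z_J=\sum_{t\in J}\bar a^J_t\chi_tF^J_{t-1},\qquad W_J=1+[Z_J]_{dG_i}.
$$

By induction, $|F_t^J|\le G_i$ for $t<v$ and $|W_J|\le B_i$. Also, $F^J_t$ is a function of $M_u,x_{u+1},\dots,x_t$.

The amount discarded by truncation is $Y_J=Y'_J+Y''_J$, where

$$
Y'_J=\sum_j|P_j-P_{j-1}W_{J_j}|,\qquad Y''_J=|Z_J|\,\mathbf 1\{|Z_J|>dG_i\}.
$$

We measure the failure of $F^J$ to evolve like a likelihood ratio by

$$
\rho^J_t=\big\|\mathbb E[F^J_t-F^J_{t-1}(1+\chi_tx_t)\mid M_u,M_t]\big\|_1,\qquad R_J=\sum_{t\in J}\rho^J_t.
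$$

At level zero, $R_J=0$. We claim that at level $i\ge1$,

$$
R_J\le2A_i\sum_jR_{J_j}+2\,\mathbb EY_J+2G_i|J|K^{-3}.\tag{3}
$$

We use two consequences of the Markov property, for $u\le u'\le t\le v$.

- (i) If $P$ is a function of $x_{\le u'}$ with $|P|\le A$, and $X$ is a function of $M_{u'},x_{u'+1},\dots,x_t$, then $\|\mathbb E[PX\mid M_u,M_t]\|_1\le A\|\mathbb E[X\mid M_{u'},M_t]\|_1$. To see this, condition first on $(x_{\le u'},M_t)$.
- (ii) If $X$ is a function of $x_{\le t}$, then $\|\mathbb E[X\mid M_u,M_v]\|_1\le\|\mathbb E[X\mid M_u,M_t]\|_1$. To see this, condition first on $(M_u,M_t,x_{>t})$.

Let $\tilde F_t=F^J_t$ for $t<v$, let $\tilde F_v=P_\nu$, and put $e_t=\tilde F_t-F^J_{t-1}(1+\chi_tx_t)$. For $t\in J_j$,

$$
e_t=P_{j-1}\big(F_t^{J_j}-F_{t-1}^{J_j}(1+\chi_tx_t)\big)+\mathbf 1\{t=u_j\}\,(P_j-P_{j-1}W_{J_j}).
$$

By (i),

$$
\tilde R:=\sum_{t\in J}\|\mathbb E[e_t\mid M_u,M_t]\|_1\le A_i\sum_jR_{J_j}+\mathbb EY'_J.
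$$

Telescoping gives $P_\nu=1+\sum_tF^J_{t-1}\chi_tx_t+\sum_te_t$. Hence

$$
W_J-P_\nu=\sum_tF^J_{t-1}\chi_t(\bar a^J_t-x_t)-\sum_te_t-\big(Z_J-[Z_J]_{dG_i}\big).
$$

Applying (1), (2), and (ii),

$$
\|\mathbb E[W_J-P_\nu\mid M_u,M_v]\|_1\le2G_i|J|K^{-3}+\tilde R+\mathbb EY''_J.
$$

Since $R_J$ is at most $\tilde R$ plus this last quantity, (3) follows.

**Step 3: Truncation is small for every machine.** For $J$ of level $i\ge1$, the number $Y_J$ is determined by the row $\chi(\theta)$ and a *description*. The description consists of the signs in $J$ and the vectors $\bar a^{J'}$ for $J$ and its descendants of positive level. By Step 1, there are at most $K^{(4d+1)|J|}$ possible descriptions.

Fix any description, whether or not a machine produces it, and let the row be random. Now $F^J_{t-1}$ depends only on entries of the row before $t$, so $Z_J$ is a sum of martingale differences. In particular,

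$$
\mathbb E_\chi(W_J-1)^2\le\mathbb E_\chi Z_J^2\le20G_i^2K^{-\eta}.\tag{4}
$$

The final bound on $\mathbb E_\chi(W_J-1)^2$ also holds at level zero, where this quantity equals $1/k$.

*Bounding $Y'_J$.* The variables $W_{J_j}$ are independent, since they depend on disjoint parts of the row. By (4) and Chebyshev's inequality, each differs from $1$ by more than $1/r$ with probability at most $p=20G_{i-1}^2r^2K^{-\eta}$. For large $K$, we have $rp\le K^{-\eta/2}$. The probability that at least $d$ of them do so is at most $(rp)^d\le K^{-4}$.

Outside this event, every partial product has absolute value at most $(1+1/r)^rB_{i-1}^d\le A_i$, and so $Y_J'=0$. In all cases $Y'_J\le A_iB_{i-1}$, because the product stays at zero after its first truncation. Thus

$$
\mathbb E_\chi K^{Y'_J/(A_iB_{i-1})}\le1+K^{-3}.
$$

*Bounding $Y''_J$.* For $|y|\le1$ and $\lambda>0$, we have $\cosh(\lambda y)-1\le y^2e^\lambda$. Applying this to each martingale difference gives

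$$
\mathbb E_\chi e^{\pm\lambda Z_J/G_i}\le\exp(20b\,e^\lambda/k).
$$

Taking $e^\lambda=K^{\eta/2}$ shows that $\mathbb E_\chi K^{\eta|Z_J|/(2G_i)}\le4$ for large $K$. Therefore

$$
\mathbb E_\chi K^{\eta Y''_J/(4G_i)}\le1+4K^{-\eta d/4}\le1+4K^{-2}.
$$

*The union bound.* By Cauchy–Schwarz, there is a constant $\kappa>0$ such that $\mathbb E_\chi K^{\kappa Y_J}\le1+1/K$ at every level. The $K$ rows are independent, so Markov's inequality gives

$$
\Pr_\chi\Big[\sum_\theta Y_J(\theta)>(4d+4)|J|/\kappa\Big]\le eK^{-(4d+4)|J|}.
$$

Take a union bound over all descriptions and the at most $dK$ intervals of positive level. With probability at least $1-edK^{-2}\ge1-1/K$, we have $\sum_\theta Y_J(\theta)\le(4d+4)|J|/\kappa$ for every interval and description.

Fix such a matrix $\chi$. For every machine, summing (3) over $\theta$ and inducting on the level gives a constant $C'$ with

$$
\sum_\theta R_{[T]}(\theta)\le C'T.\tag{5}
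$$

**Step 4: From surrogates to guesses.** Fix $\theta$ and take $J=[T]$ at level $d$. Define vectors indexed by machine states:

$$
f_t(m)=\mathbb E[F^J_t\mathbf 1\{M_t=m\}],\qquad\mu_t(m)=\mathbb P_\theta[M_t=m,\ \hat\theta_1,\dots,\hat\theta_t\ne\theta].
$$

Write $|\cdot|_1$ for the sum of absolute entries. Let $\Pi_t$ be the transition matrix from $M_{t-1}$ to $M_t$ under $\mathbb P_\theta$. Let $I_t$ be the indicator of the states at time $t-1$ that guess $\theta$. Then $f_0=\mu_0$, and

$$
|f_t-f_{t-1}\Pi_t|_1=\rho^J_t,\qquad\mu_t=\big(\mu_{t-1}(1-I_t)\big)\Pi_t.
$$

Put $\Delta_t=|f_t-\mu_t|_1$, and let $p_t=|\mu_{t-1}I_t|_1$ be the probability that guess $t$ is the first correct one. Since $\Pi_t$ contracts $|\cdot|_1$,

$$
\Delta_t\le\rho^J_t+|(f_{t-1}-\mu_{t-1})(1-I_t)|_1+|f_{t-1}I_t|_1.
$$

The triangle inequality also gives

$$
p_t\le|(f_{t-1}-\mu_{t-1})I_t|_1+|f_{t-1}I_t|_1.
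$$

Adding these and using $|F^J_{t-1}|\le G_d$,

$$
\Delta_t+p_t\le\Delta_{t-1}+\rho^J_t+2G_d\,\mathbb Q[\hat\theta_t=\theta].
$$

Sum over $t$ and then over $\theta$. Since $\sum_\theta\mathbb Q[\hat\theta_t=\theta]=1$, inequality (5) bounds the total success probability by $(C'+2G_d)T$. ∎

### B.5 Proof of Proposition 4

Let $k=K^\eta b$ and $c=1/(10C)$, with $C\ge1$ from Lemma 2. Say that test $t$ *separates* $\theta$ and $\theta'$ if $\chi_t(\theta)\chi_t(\theta')=-1$. No transition out of $z_t$ is then consistent with both.

A given pair is separated by none of $\ell$ cyclically consecutive tests with probability at most $e^{-\ell/(2k^2)}\le K^{-4}$. A union bound over pairs and starting positions bounds the probability of any such failure by $1/K$. Fix $\chi$ for which there is no failure and the conclusion of Lemma 2 holds.

*Part 1.* There are $(g+1)T+K\le(g+2)K$ states. Any transition into a goal state identifies the model. A path of length $g\ell$ without such a transition contains $\ell$ consecutive tests, so $\mathcal I\le g\ell$. The first $g-1$ transitions from an outcome state are uninformative, so $\mathcal I\ge g$.

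*Part 2.* Fix the agent's random choices in advance, and suppose it starts at $z_1$. Until it reaches a goal state, its epistemic states at successive test states evolve as a deterministic $b$-bit machine. Its actions at those states are the machine's guesses.

By Lemma 2 and the uniform prior, one of its first $T$ guesses is correct with probability at most $CT/K\le1/10$. Averaging over the random choices, it earns no reward in the first $gT$ timesteps with probability at least $(9/10)^2>4/5$.

*Part 3.* Modify the agent so that, after $t$ transitions, it stores its guess and plays it from then on. This takes $\log_2K\le b$ bits. If it started at $z_1$ and the guess is correct, one of its first $T$ actions at test states is correct. The guess is therefore correct with probability at most $1/10+1/10$. ∎

### B.6 Proof of Proposition 5

*Upper bounds.* Here $L=O(\log K)$. If $2\gamma>\alpha$, Proposition 2 gives $\mathcal I_b\le K^{\alpha+o(1)}$. For every $\gamma>0$, Proposition 3 gives $\mathcal I_b\le K^{\alpha+\max(0,1-2\gamma)+o(1)}$. These cover both cases.

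An agent can identify $\theta$ in $\mathcal I_b$ transitions, store it, and then follow the optimal policy for $\theta$. It loses at most $\mathcal I_b+D$ against an agent that is told $\theta$ in advance, and hence at most that much against the Bayes-optimal policy.

*Lower bounds.* For the first case, take a cycle of $\lfloor K^\alpha\rfloor$ layers in which the transition into one layer names the model and all other transitions are uninformative. Then $\mathcal I_b\ge\mathcal I=\lfloor K^\alpha\rfloor$.

For the second case, fix $\eta>0$ with $2\gamma+2\eta<\min(\alpha,1)$. In Proposition 4, we then have $\ell=K^{2\gamma+2\eta+o(1)}=o(T)$, and $g=\lfloor K^\alpha/\ell\rfloor\ge2$ for large $K$. The resulting BAMDP satisfies $\mathcal I\le K^\alpha$ and $|\mathcal S|,|\mathcal A|\le K^{\alpha+2}$, while

$$
\mathcal I_b>g(T-1)=K^{\alpha+1-2\gamma-2\eta+o(1)}.
$$

An agent that knows the model reaches a goal state within $g$ transitions from anywhere. Hence $D\le g\le K^\alpha$, and the Bayes-optimal value is at least $H-g\ell-g$. Since $H\ge gT$, every $b$-bit agent has value at most $H-\frac45gT$. The gap is at least $g(\frac45T-\ell-1)$, which is again $K^{\alpha+1-2\gamma-2\eta+o(1)}$. As $\eta$ can be arbitrarily small, the proof is complete. ∎
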